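# The Signs are Enough: Frozen Balanced ResNets and Their Threshold for Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Balanced ResNet, each neuron carries a sign that decides whether it applies the ReLU or its mirror image. The signs are normally drawn at random and frozen while the weights are trained. We ask what the network can compute when these roles are exchanged. For Gaussian weights, width $n$ and depth $d\gg n$, we find a sharp threshold in the coefficient $\lambda$ of the residual branch, at

$$\lambda=\frac{\sqrt\pi}{2}\,\frac{\ln(d/n)}{d}.$$

With any smaller constant, all $2^{nd}$ sign patterns give asymptotically affine functions. With this constant or any larger one, the signs alone approximate every continuous function on $[0,1]^k$, provided $n\ge k+2$. This width is minimal. When $\lambda$ and $n$ are fixed, with $n$ at least a constant multiple of $k$, the worst-case error for Lipschitz functions is almost surely of order $d^{-1/k}$. No encoding with $O(d)$ bits achieves a better rate.

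## 1 Introduction

Li, Nica and Roy [1] observed that skip connections bias and correlate the activations of a randomly initialized ReLU network. To remove both effects they introduced the *Balanced ResNet*, which multiplies each preactivation by a random sign before applying the ReLU. The same symmetrization had been used in [2, 3] for another purpose. In [1] the signs are never trained, but they carry one bit per neuron, so a single draw of the weights defines $2^{nd}$ networks. In this work we ask which functions these networks compute.

Several other ways of programming a frozen random network have been studied. Strong lottery ticket theorems select individual weights, and the constructions in [4, 5, 6] use a width that grows with the required accuracy. Selecting whole neurons is exponentially less efficient in networks with one hidden layer [7]. Tuning only the normalization parameters [8] or only the biases [9] suffices for universal approximation, but these parameters are real numbers. Flipping the signs of individual weights has been explored experimentally [10]. For residual dynamics, small designed families of vector fields are known to give universal approximation or interpolation [11, 12].

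Signs face an obstacle that masks do not. For $s\in\{\pm1\}$,

$$\max(sz,0)=\tfrac12|z|+\tfrac12 sz,\tag{1}$$

so a sign acts only on the *linear* part of its neuron. The nonlinear part is multiplied by mean-zero weights that the sign cannot change. When the residual branch is small, the nonlinear contributions of successive layers nearly cancel, whatever signs are chosen. The question is then whether the linear part can amplify what remains. We determine the best possible amplification rate and show that the remainder can be shaped into any function.

Our contributions are the following.

- We prove a **sharp threshold** between affine behaviour and universality. It has an explicit constant and depends on the width only through $d/n$, the ratio that also governs the log-Gaussian limit of [1].
- We show that the **minimal width** for universality at this scale is $k+2$.
- At fixed width and branch coefficient, we show that signs attain the **information-theoretically optimal rate** in depth for Lipschitz functions, with no logarithmic loss.

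## 2 Main Results

We use the Balanced ResNet of [1] with an identity skip connection and a scalar output. The network has no biases, so an input $x\in[0,1]^k$ is presented as $X=(x,1)$:

$$z^0=\frac{W^0X}{\sqrt{k+1}},\qquad z^\ell=z^{\ell-1}+\lambda\sqrt{\frac2n}\,W^\ell\varphi_+(s^\ell\odot z^{\ell-1}),\qquad z^{\rm out}_s(x)=\frac{W^{\rm out}z^d}{\sqrt n}.$$

| Notation | Description |
|---|---|
| $k,\ n,\ d$ | Input dimension, width, depth |
| $\lambda>0$ | Branch coefficient |
| $\varphi_\pm(t)$ | $\max(\pm t,0)$, applied entrywise |
| $W^0,\ W^\ell,\ W^{\rm out}$ | Frozen weights with independent $\mathcal N(0,1)$ entries |
| $s=(s^1,\dots,s^d)\in\{\pm1\}^{nd}$ | Signs, chosen after seeing the weights |

The **sign approximation error** of a function $f$ is the random variable

$$\operatorname{Err}(f)=\min_s\ \sup_{x\in[0,1]^k}|z_s^{\rm out}(x)-f(x)|.$$

Informally, the largest nonlinear output that the signs can produce near the threshold has size $\sqrt{n/d}\,e^{\lambda d/\sqrt\pi}$, up to powers of $\lambda d$. Once this size reaches one, every continuous function becomes available.

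**Theorem 1.** *Fix $k\ge1$. Consider any sequence of parameters $(n,d,\lambda)$ with $n\ge k+2$ and $d/n\to\infty$. The width may be bounded or unbounded.*

*(a) Suppose $\lambda d\le c\ln(d/n)$ for a constant $c<\sqrt\pi/2$. With probability tending to one, every function $z_s^{\rm out}$ is within*

$$(d/n)^{c/\sqrt\pi-1/2+o(1)}$$

*of an affine function, uniformly on $[0,1]^k$.*

*(b) Suppose $\lambda d\ge\frac{\sqrt\pi}2\ln(d/n)$ and $\lambda n\to0$. Then $\operatorname{Err}(f)\to0$ in probability for every continuous $f:[0,1]^k\to\mathbb R$.*

If $\lambda=c\ln(d/n)/d$, then $\lambda n\to0$ automatically. Universality therefore holds exactly when $c\ge\sqrt\pi/2$. Section 4 explains the proof, and Appendix A gives the details.

A skip coefficient $\alpha>0$ replaces $\lambda$ by $\lambda/\alpha$ and multiplies the output by $\alpha^d$. Under the normalization $\alpha^2+\lambda^2=1$ of [1], we have $\alpha^d\to1$ at this scale, so the threshold is the same.

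### 2.1 Optimal Approximation at Fixed Width

Let $\mathcal L$ be the class of functions $f:[0,1]^k\to[-1,1]$ that are 1-Lipschitz in the maximum norm. In the next theorem, the network of depth $d$ uses the first $d$ matrices of one infinite sequence.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Fix $k\geq1$, $n\ge C_0k$ and $\lambda>0$. Almost surely there is a finite $C$ such that, for all $d\geq1$,*

$$\tfrac14(nd)^{-1/k}\ \le\ \sup_{f\in\mathcal L}\operatorname{Err}(f)\ \le\ Cd^{-1/k}.$$

The lower bound counts bits, and holds for any family of $2^{nd}$ functions. Consequently, training all the weights in fixed precision can improve the worst-case error only by a factor independent of depth. The proof is in Appendix B.

## 3 Consequences of Theorems 1 & 2 and Comparison to Random Signs

### 3.1 Typical Signs and Chosen Signs

At initialization, the critical branch scale for independent weights is $d^{-1/2}$ [13]. In our model, if the signs are independent of the weights, then $z^\ell$ is a martingale with $\mathbf E\|z^\ell\|^2\le(1+2\lambda^2)\mathbf E\|z^{\ell-1}\|^2$. Hence

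$$\mathbf E\left|z_s^{\rm out}(x)-W^{\rm out}z^0/\sqrt n\right|^2\le e^{2\lambda^2d}-1.$$

At the threshold of Theorem 1, the right side tends to zero. Typical signs make the hidden layers negligible, while chosen signs make them universal.

The theorem also separates two common scalings. For $\lambda=1/d$ and $d\gg n$, no choice of signs gives a nonlinear limit. For $\lambda=1/\sqrt d$ and $d\gg n^2$, the signs are universal.

### 3.2 Minimal Width

**Proposition 3.** *If $n\le k+1$ and $\lambda=c\ln(d/n)/d$, then universality fails for every $c>0$.*

*Proof.* With probability tending to one, every layer is the identity plus a contraction, for all signs. Each layer is then a homeomorphism. Since $W^0$ is onto, the set of $X\in\mathbb R^{k+1}$ with positive output is connected.

Choose $f$ positive at two interior points and negative on a small sphere separating them. By homogeneity, a close approximation of $f$ is nonpositive on the cone over that sphere. This cone separates two points with positive output, a contradiction. ∎

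### 3.3 Limitations

Theorem 1 holds along every sequence, so it gives any prescribed accuracy in the proportional limit of [1] once the limiting ratio $d/n$ is large enough. We do not treat growing widths with $\lambda n$ bounded away from zero. The constant in Theorem 2 depends on $k$, $n$, $\lambda$ and the weights, and we do not know whether the rate $(nd)^{-1/k}$ is attainable uniformly in $n$. Neither theorem concerns gradient-based training.

## 4 Proof Ideas for Theorems 1 & 2

Put $V^\ell=W^\ell/\sqrt{2n}$ and $S^\ell=\operatorname{diag}(s^\ell)$. By (1),

$$z^\ell=(I+\lambda V^\ell S^\ell)z^{\ell-1}+\lambda V^\ell|z^{\ell-1}|.\tag{2}$$

We measure time by $\lambda\ell$. Summation by parts shows that, over one unit of time, the last term contributes only $O(\sqrt{\lambda n})$ to a state of norm $\sqrt n$. This holds for all signs simultaneously. For unit vectors $u$ and $p$,

$$\mathbf E\max_S u^\top V^\ell Sp=\frac{\|p\|_1}{\sqrt{\pi n}}\le\frac1{\sqrt\pi}.$$

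Thus the linear part grows at rate at most $1/\sqrt\pi$. These two facts give Theorem 1(a).

For part (b), we store $X$ in $k+1$ directions and use one more direction as an accumulator. We arrange for one group of neurons to hold an affine function $h(x)$ while all the others are negative. A run of layers with all signs positive then adds a small multiple of $\varphi_+(h(x))$ in a random direction. The weights reveal that direction in advance, so we first steer the accumulator onto it. Repeating this builds a shallow network in the accumulator, which we then amplify at rate $1/\sqrt\pi$. The steering rule is greedy, in the manner of Blackwell's approachability strategy [14], and we analyze it by a drift argument as in Hajek [15].

Theorem 2 uses an extreme form of the hypoactivation studied in [1]. If all inputs have been moved into one orthant, the signs can switch off a whole layer exactly. A matrix version of Lueker's subset-sum argument [16], which Pensia et al. [5] brought to lottery tickets, then carries out one instruction to $b$ bits of accuracy in $O(b)$ layers. We combine this with digit extraction, as in Yarotsky [17], and with a median of shifted approximations, as in Lu et al. [18].

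## Appendix A. Proof of Theorem 1

In both parts of the theorem, $\lambda\to0$. Write $L=\ln(1/\lambda)$. "With high probability" (w.h.p.) means with probability tending to one as $\lambda\to0$, uniformly in $n$. Constants do not depend on $n$, $d$ or $\lambda$. Unmarked norms are Euclidean or operator norms, and $V_j^\ell$ is the $j$-th column of $V^\ell$. We use the standard bounds

$$\mathbf E\|V^\ell\|\le\sqrt2,\qquad \mathbf P(\|V^\ell\|>\sqrt2+t)\le e^{-nt^2}.\tag{3}$$

A *stretch* is a set of consecutive layers. Its *duration* is $\lambda$ times its number of layers. We write $\Phi$ for the map it computes and $M$ for the ordered product of its matrices $I+\lambda V^\ell S^\ell$.

### A.1 Estimates Uniform in the Signs

**Lemma 4.** *In a stretch of at most $\lambda^{-2}$ layers, w.h.p. every sub-stretch satisfies*

$$\Big\|\sum_\ell V^\ell\Big\|\le L\sqrt m,\qquad \max_s\Big\|\sum_\ell V^\ell S^\ell\Big\|\le\frac m{\sqrt\pi}+L\sqrt m,$$

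*where $m$ is its number of layers.*

*Proof.* The first sum has the law of $\sqrt m\,V^1$, so (3) applies. The second quantity equals

$$Z=\sup_{\|u\|=\|p\|=1}\sum_{\ell,j}|p_j\langle u,V_j^\ell\rangle|.$$

For fixed $u,p$, the sum has mean $m\|p\|_1/\sqrt{\pi n}\le m/\sqrt\pi$. Let $\epsilon_{\ell j}$ be independent uniform signs. Symmetrization, followed by the contraction principle to remove the absolute values [19, Chapter 11], gives

$$\mathbf EZ\le\frac m{\sqrt\pi}+2\,\mathbf E\sup_{u,p}\sum_{\ell,j}\epsilon_{\ell j}p_j\langle u,V_j^\ell\rangle\le\frac m{\sqrt\pi}+2\sqrt{2m}.$$

As a function of the weights, $Z$ is $\sqrt{m/(2n)}$-Lipschitz. By Gaussian concentration, each claimed inequality fails with probability at most $e^{-(L-3)^2}$. There are at most $e^{4L}$ sub-stretches, and a union bound finishes the proof. ∎

Now take a stretch of duration $T\le L^2$. Cut it into *windows* of $\lceil1/\lambda\rceil$ layers, the last possibly shorter. Let $t_i$, $\Phi_i$ and $M_i$ be the duration, map and matrix product of window $i$.

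**Lemma 5.** *There are nonnegative variables $\xi_i$, depending only on the weights and with $\mathbf E\xi_i\le C$, such that for all signs and all $z$,*

$$\|\Phi_i(z)-M_iz\|\le\xi_i\sqrt\lambda\,\|z\|.$$

*Moreover, w.h.p., for all signs and all $i$,*

$$\|M_i\|+\xi_i\sqrt\lambda\le\exp\big(t_i/\sqrt\pi+\lambda^{1/5}\big).$$

*Proof.* Number the layers of the window $1,\dots,m$. Put $\Sigma_\ell=V^1+\dots+V^\ell$ and $Q=\lambda\sum_\ell\|V^\ell\|$. Let $A_\ell$ be the matrix product of layers $\ell+1,\dots,m$, and let $b_\ell=|z^{\ell-1}|$. By (2) and summation by parts,

$$\Phi_i(z)-M_iz=\lambda\sum_\ell A_\ell V^\ell b_\ell=\lambda A_m\Sigma_mb_m+\lambda\sum_{\ell<m}\big(A_\ell\Sigma_\ell b_\ell-A_{\ell+1}\Sigma_\ell b_{\ell+1}\big).$$

For all signs, the sequence $A_\ell$ has norm at most $e^Q$ and total variation at most $Qe^Q$. The corresponding bounds for $b_\ell$ are $e^{2Q}\|z\|$ and $2Qe^{2Q}\|z\|$. We may therefore take

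$$\xi_i=(1+3Q)e^{3Q}\sqrt\lambda\,\max_\ell\|\Sigma_\ell\|.$$

Doob's inequality bounds the second moment of $\sqrt\lambda\max_\ell\|\Sigma_\ell\|$. Jensen's inequality and (3) bound each exponential moment of $Q$. By Cauchy–Schwarz, $\mathbf E\xi_i\le C$.

For the second claim, work on the event of Lemma 4, where in particular $\|V^\ell\|\le L$. For a block of $m'\le\lceil\lambda^{-1/2}\rceil$ layers, expanding the product gives

$$\Big\|\prod_\ell(I+\lambda V^\ell S^\ell)\Big\|\le1+\lambda\Big\|\sum_\ell V^\ell S^\ell\Big\|+C\lambda L^2\le1+\frac{\lambda m'}{\sqrt\pi}+C\lambda^{3/4}L.$$

A window has $O(\lambda^{-1/2})$ such blocks, so $\|M_i\|\le\exp(t_i/\sqrt\pi+C\lambda^{1/4}L)$. Finally, $\max_i\xi_i\le\lambda^{-1/4}$ w.h.p. by Markov's inequality. ∎

**Corollary 6.** *W.h.p., for all signs and all $y,z\in\mathbb R^n$,*

$$\|\Phi(z)-My\|\le2e^{T/\sqrt\pi}\Big(\|z-y\|+\sqrt\lambda\sum_i\xi_i\,e^{-(i-1)/\sqrt\pi}\|y_{i-1}\|\Big),$$

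*where $y_0=y$ and $y_i=M_iy_{i-1}$.*

*Proof.* Let $z_0=z$ and $z_i=\Phi_i(z_{i-1})$. Lemma 5 gives

$$\|z_i-y_i\|\le(\|M_i\|+\xi_i\sqrt\lambda)\|z_{i-1}-y_{i-1}\|+\xi_i\sqrt\lambda\|y_{i-1}\|.$$

Iterate this, using $\sum_{j>i}t_j\le T-(i-1)$ and $(L^2+1)\lambda^{1/5}\to0$. ∎

*Proof of Theorem 1(a).* The whole network has duration $T=\lambda d=O(L)$. Apply Corollary 6 with $y=z=z^0(x)$. Lemma 5 gives $\|y_{i-1}\|\le3e^{(i-1)/\sqrt\pi}\|z^0\|$. Both $\sup_x\|z^0\|$ and $\|W^{\rm out}\|$ are $O_{\mathbf P}(\sqrt n)$, and $\sum_i\xi_i=O_{\mathbf P}(T+1)$. Therefore

$$\max_s\sup_x\Big|z_s^{\rm out}(x)-\frac{W^{\rm out}Mz^0(x)}{\sqrt n}\Big|=O_{\mathbf P}\Big((T+1)\sqrt{\lambda n}\,e^{T/\sqrt\pi}\Big).$$

The subtracted function is affine in $x$. The claim follows from $\lambda n=Tn/d$ and $T\le c\ln(d/n)$. ∎

### A.2 Stretches with Positive Signs

**Lemma 7.** *Fix $K\ge1$. Consider a stretch of $\lceil K^2/\lambda\rceil$ layers with all signs $+$, and let $\Sigma=\sum_\ell V^\ell$. W.h.p., $\lambda\|\Sigma\|\le C_K\sqrt\lambda L$ and, for all $z$,*

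$$\|\Phi(z)-z-2\lambda\Sigma\varphi_+(z)\|\le C_K\lambda^{3/4}L^2\|z\|.$$

*Proof.* Work on the event of Lemma 4, which gives the first claim. Cut the stretch into $O_K(\lambda^{-1/2})$ blocks of at most $\lceil\lambda^{-1/2}\rceil$ layers. In a block entered at $y$, the state has total variation $O(\sqrt\lambda L)\|y\|$. By summation by parts, its increment across the block is

$$2\lambda\Big(\sum_{\ell\in\text{block}}V^\ell\Big)\varphi_+(y)+O(\lambda^{5/4}L^2)\|y\|.$$

Replacing $\varphi_+(y)$ by $\varphi_+(z)$ costs $O(\lambda^{3/4}L)\|y-z\|$.

Let $\Delta$ be the largest distance from $z$ of a state at the end of a block. At any such state $y$, with $\Sigma'$ the sum of the $V^\ell$ so far,

$$\|y-z-2\lambda\Sigma'\varphi_+(z)\|\le C_K\big(\lambda^{1/4}L\Delta+\lambda^{3/4}L^2(\|z\|+\Delta)\big).$$

Since $\lambda\|\Sigma'\|\le C_K\sqrt\lambda L$, this first gives $\Delta\le C_K\sqrt\lambda L\|z\|$. Substituting back proves the lemma. ∎

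### A.3 Steering the Linear Part

Put $q=k+2$. A *frame* is an $n\times q$ matrix $\Gamma$, with rows $\gamma_j\in\mathbb R^q$. For $H\geq2$, call it *$H$-regular* if

$$\tfrac1n\Gamma^\top\Gamma\succeq H^{-1}I,\qquad \tfrac1n\sum_j\|\gamma_j\|^4\le H.$$

For $E\in\mathbb R^{n\times q}$, define $N_\Gamma(E)=(\pi n)^{-1/2}\sum_j\|E\gamma_j\|$. Apply Hölder's inequality $\mathbf EY\ge(\mathbf EY^2)^{3/2}(\mathbf EY^4)^{-1/2}$ to $Y=\|E\gamma_j\|$ with $j$ uniform. For an $H$-regular frame this gives the first of the bounds

$$H^{-2}\sqrt{n/\pi}\,\|E\|_F\le N_\Gamma(E)\le H\sqrt n\,\|E\|_F.\tag{4}$$

The second follows from $\|E\gamma_j\|\le\|E\|_F\|\gamma_j\|$.

**Lemma 8.** *Fix $H$. Let $\Gamma_0,\dots,\Gamma_m$ be deterministic $H$-regular frames, with $m\le\lambda^{-2}$. Let $D=\operatorname{diag}(1,\dots,1,1+\lambda\beta)$ with $\beta\ge0$. Suppose that for all $E$ and $\ell$,*

$$|\langle E,\Gamma_\ell D-\Gamma_{\ell-1}\rangle|\le(1-\lambda^{1/8})\,\lambda N_{\Gamma_{\ell-1}}(E).\tag{5}$$

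*Then w.h.p. there are signs such that, for all $\ell\le m$,*

$$\|M_{[\ell]}\Gamma_0D^{-\ell}-\Gamma_\ell\|_F\le\lambda^{3/4}\sqrt n,$$

*where $M_{[\ell]}$ is the matrix product of the first $\ell$ layers. The probability bound is uniform over the frames.*

*Proof.* Let $E_\ell=M_{[\ell]}\Gamma_0D^{-\ell}-\Gamma_\ell$ and $e_\ell=\|E_\ell\|_F/\sqrt n$. At layer $\ell$, abbreviate $E=E_{\ell-1}$ and $\Gamma=\Gamma_{\ell-1}$, and choose

$$s_j^\ell=-\operatorname{sign}\langle V_j^\ell,E\gamma_j\rangle,$$

breaking ties arbitrarily. Conditionally on the earlier layers, $\mathbf E\langle E,V^\ell S^\ell\Gamma\rangle=-N_\Gamma(E)$. Also $E_\ell D=E+\Delta$, where

$$\Delta=\lambda V^\ell S^\ell\Gamma-(\Gamma_\ell D-\Gamma)+\lambda V^\ell S^\ell E.$$

Set $Y=(\|E+\Delta\|_F-\|E\|_F)/\sqrt n$. Since $\|D^{-1}\|\le1$, we have $e_\ell\le e_{\ell-1}+Y$. As long as $e_{\ell-1}\le\lambda^{3/4}$, (4) and (5) give

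$$|Y|\le\|\Delta\|_F/\sqrt n\le C\lambda(1+\|V^\ell\|).$$

Suppose in addition that $e_{\ell-1}\ge\lambda^{3/4}/2$. We use

$$\|E+\Delta\|_F\le\|E\|_F+\frac{\langle E,\Delta\rangle}{\|E\|_F}+\frac{\|\Delta\|_F^2}{2\|E\|_F}.$$

Together with (4) and (5), this gives

$$\mathbf EY\le-c\lambda^{9/8}+C\lambda^{7/4}+C\lambda^{5/4}\le-\tfrac c2\lambda^{9/8}.$$

With $t=\lambda^{-4/5}$, it follows from (3) that $\mathbf Ee^{tY}\le1+t\mathbf EY+Ct^2\lambda^2\le1$.

If instead $e_{\ell-1}<\lambda^{3/4}/2$, then $\mathbf Ee^{te_\ell}\le2e^{t\lambda^{3/4}/2}$. Stop the process when it first exceeds $\lambda^{3/4}$. The expectation of the stopped value of $e^{te_m}$ is at most $1+2me^{t\lambda^{3/4}/2}$. Thus the probability of stopping is at most $(1+2m)\exp(-\lambda^{-1/20}/2)$, which tends to zero. ∎

Call two full-rank frames *compatible* if $n>q$, or if $n=q$ and their determinants have the same sign.

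**Lemma 9.** *For each $H$ there is $H'=H'(H,q)$ such that any two compatible $H$-regular frames $\Gamma,\Gamma'$ are joined by a path of $H'$-regular frames of Frobenius length at most $H'\sqrt n$.*

*Proof.* For $n$ larger than some $n_1(H,q)$, a standard Gaussian frame $\Xi$ satisfies, with positive probability,

$$\tfrac1n\Xi^\top\Xi\succeq\tfrac12I,\qquad \tfrac1n\sum_j\|\Xi_j\|^4\le4q^2,\qquad \|\Gamma^\top\Xi\|,\ \|\Gamma'^\top\Xi\|\le\frac n{8H}.$$

Use the straight segments from $\Gamma$ to $\Xi$ and from $\Xi$ to $\Gamma'$. Along them the normalized Gram matrix is at least $I/(4H)$, and the fourth moments are bounded by convexity.

For each of the finitely many remaining $n$, the $H$-regular frames form a compact subset of the open set of full-rank matrices. That open set is connected if $n>q$. If $n=q$, it has two components, distinguished by the sign of the determinant. Cover the compact set by finitely many closed balls of full-rank matrices, and join compatible centres by fixed polygonal paths of full-rank matrices. ∎

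Write $\mathbf 1$ for the all-ones vector, and $\Gamma(X,t)$ for the product of $\Gamma$ with the column vector $(X,t)\in\mathbb R^q$.

**Corollary 10.** *Fix $H$ and $B$. There are constants $T_0$ and $C$ with the following property. Let $\Gamma,\Gamma'$ be $H$-regular, and consider either of two cases.*

- ***Move.*** *The frames are compatible, $R=1$, and the stretch has $\lceil T_0/\lambda\rceil$ layers.*
- ***Amplification.*** *We have $\Gamma'=\Gamma$, its last column is $\mathbf 1$ and is orthogonal to the other columns, and $1<R\le1/\lambda$. The stretch has a suitable duration $\sqrt\pi\ln R+o(1)$, depending only on $\lambda$ and $R$.*

*There is a variable $\zeta\geq0$ with $\mathbf E\zeta\le C$ such that, w.h.p., some choice of signs gives*

$$\|\Phi(z)-\Gamma'(X,Rt)\|\le CR\big(\|z-\Gamma(X,t)\|+\zeta\sqrt{\lambda n}\big)\tag{6}$$

*for all $z$ and all $X,t$ with $\|(X,Rt)\|\le B$.*

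*Proof.* For a move, traverse the path of Lemma 9 at constant speed and take $\beta=0$. By (4), condition (5) holds with $T_0=4H'^3$.

For an amplification, put $\beta_0=(1-\lambda^{1/8})/\sqrt\pi$. Let $m$ be the least integer with $(1+\lambda\beta_0)^m\ge R$, and choose $0<\beta\le\beta_0$ with $(1+\lambda\beta)^m=R$. Since $\ln R\le L$, we have $\lambda m=\sqrt\pi\ln R+o(1)$. Take $\Gamma_\ell=\Gamma$ for all $\ell$. The average row of $\Gamma$ is the last standard basis vector $\mathbf e_q$, so

$$|\langle E,\Gamma D-\Gamma\rangle|=\lambda\beta\,|\mathbf 1^\top E\mathbf e_q|\le\frac{\lambda\beta}{\sqrt n}\sum_j\|E\gamma_j\|=\lambda\beta\sqrt\pi\,N_\Gamma(E).$$

This verifies (5).

In both cases, use the signs of Lemma 8 and apply Corollary 6 with $y=\Gamma(X,t)$. The linear evolution of $y$ is $(\Gamma_\ell+E_\ell)D^\ell(X,t)$. Its norm is always $O(\sqrt n)$, and it ends within $B\lambda^{3/4}\sqrt n$ of $\Gamma'(X,Rt)$. Since $e^{T/\sqrt\pi}\le CR$, we obtain (6) with $\zeta=1+\sum_i\xi_ie^{-(i-1)/\sqrt\pi}$. ∎

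### A.4 Building the Target Function

*Proof of Theorem 1(b).* Shallow ReLU networks are dense in the continuous functions on the cube [20]. It therefore suffices to treat

$$f(x)=\sum_{i=1}^pc_i\varphi_+(h_i\cdot X),\qquad c_i\ne0,\quad h_i\in\mathbb R^{k+1}\setminus\{0\}.$$

Fix $\delta>0$ and $K\ge1$. Put

$$m_K=\lceil K^2/\lambda\rceil,\qquad \mu=\lambda\sqrt{m_K},\qquad R=\frac1{\mu\sqrt n}.$$

Since $\lambda n\to0$, we have $R\to\infty$. Also $R\le1/\lambda$ and $R\sqrt{\lambda n}\le1/K$.

**Schedule.** Divide the layers, in order, into:

1. a move, followed by a *rest* that uses all spare layers;
2. for each $i\le p$, a move followed by a *writing stretch* of $m_K$ layers;
3. a move, an amplification by $R$, and a final move.

Apart from the rest, the total duration is at most $\frac{\sqrt\pi}2\ln\frac1{\lambda n}+O(1)$. This fits in the network because

$$\lambda d-\frac{\sqrt\pi}2\ln\frac1{\lambda n}\ \ge\ \frac{\sqrt\pi}2\ln(\lambda d)\ \to\ \infty.$$

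**Frames.** Partition the neurons into $k+1$ groups whose sizes differ by at most one. Let $P$ be the $n\times(k+1)$ matrix of group indicators. Let $\Sigma_i$ be the sum of the $V^\ell$ over the $i$-th writing stretch, and put

$$g_i=2m_K^{-1/2}\,\Sigma_iP\mathbf e_1.$$

This vector has independent centred Gaussian entries of variance $2\|P\mathbf e_1\|^2/n$.

Fix an invertible matrix $B_0$ with $B_0X\le-1$ entrywise on the cube. For $1\le i\le p$, fix an invertible $B_i$ with first row $\sigma_ih_i$, where $\sigma_i=\pm1$, and with its other rows negative on all $X=(x,1)$. This is possible because the strictly negative linear forms make up a nonempty open set. Set

$$F_0=0,\qquad F_i(x)=\sum_{j\le i}c_j\varphi_+(\sigma_jh_j\cdot X).$$

By (1), $f=F_p+a\cdot X$, where $a$ takes one of finitely many values.

Let $w=(W^{\rm out})^\top$, and let $\Pi_v$ denote the orthogonal projection onto $v^\perp$. Take an auxiliary standard Gaussian vector $g_0$ and auxiliary standard Gaussian $n\times(k+1)$ matrices $G,G'$. The moves pass through the frames

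$$\Gamma^{\rm in}=\Big[\frac{W^0}{\sqrt{k+1}},\ \mathbf 1\Big],\qquad \Gamma^{\rm rest}=[PB_0,\ g_0],\qquad \Gamma^{(i)}=[PB_i,\ g_i/c_i],$$

$$\Gamma^{\rm amp}=[\Pi_{\mathbf 1}G,\ \mathbf 1],\qquad \Gamma^{\rm out}=\Big[\Pi_wG'+\frac{\sqrt n\,wa^\top}{\|w\|^2},\ \frac{nw}{\|w\|^2}\Big].$$

If $n>q$, take every $\sigma_i=1$. If $n=q$, make all the determinant signs agree by choosing the $\sigma_i$ and, where needed, negating $g_0$ or the first column of $G$ or $G'$.

For each $n\ge q$, these frames have full rank almost surely. As $n\to\infty$, their normalized Gram matrices converge in probability to positive definite matrices, and their averaged fourth moments stay bounded in probability. Their laws do not depend on $K$ or $\lambda$. Hence there is an $H$, independent of $n$, $K$ and $\lambda$, such that they are all $H$-regular with probability at least $1-\delta$.

Work on this event. The frames are independent of the layers used for moves and amplification, so Corollary 10 applies conditionally on them. Since $\mu\le R\mu=n^{-1/2}$, the bound $B$ can be chosen to depend only on $f$. In particular, the constants in (6) do not depend on $K$.

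**Rest.** Initially $z^0=\Gamma^{\rm in}(X,0)$. After the first move, the state is within $O_{\mathbf P}(\sqrt{\lambda n})=o_{\mathbf P}(1)$ of $PB_0X$. This estimate and all those below are uniform in $x$. Thus w.h.p. every neuron is negative on the whole cube. With all signs $+$, the rest leaves the state exactly unchanged, whatever its length.

**Writing.** Suppose the $i$-th writing stretch is entered within $O_{\mathbf P}(\sqrt{\lambda n})$ of $\Gamma^{(i)}(X,\mu F_{i-1})$. The state is then also within $O_{\mathbf P}(\sqrt{\lambda n})$ of $PB_iX$. By construction,

$$2\lambda\Sigma_i\varphi_+(PB_iX)=\mu g_i\,\varphi_+(\sigma_ih_i\cdot X).$$

Take all signs $+$. By Lemma 7, the reference state becomes $\Gamma^{(i)}(X,\mu F_i)$, and the error increases by only $o_{\mathbf P}(\sqrt{\lambda n})$.

Alternating this step with (6), we reach $\Gamma^{\rm amp}(X,\mu F_p)$ with error at most $(\zeta'+o_{\mathbf P}(1))\sqrt{\lambda n}$. Here $\zeta'$ is a fixed linear combination of the variables $\zeta$ of the moves, so $\mathbf E\zeta'$ is bounded independently of $K$.

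**Amplification and readout.** Apply (6) twice more and use $R\sqrt{\lambda n}\le1/K$. We obtain

$$\sup_x\|z^d-\Gamma^{\rm out}(X,n^{-1/2}F_p)\|\le\zeta''/K+o_{\mathbf P}(1),$$

with $\mathbf E\zeta''$ bounded independently of $K$. The output of the reference state is

$$n^{-1/2}w^\top\Gamma^{\rm out}(X,n^{-1/2}F_p)=a\cdot X+F_p=f.$$

The variable $\|w\|/\sqrt n$ is tight. Take the limit along the sequence, then let $K\to\infty$, and finally let $\delta\to0$. ∎

## Appendix B. Proof of Theorem 2

Here $n$ and $\lambda$ are fixed, and we condition on $W^{\rm out}$. Constants may depend on all three. Put $G_\ell=I+\lambda\sqrt{2/n}\,W^\ell$. These matrices are independent and have a common continuous, strictly positive density.

On the open positive orthant, a layer with all signs $+$ acts as $G_\ell$, and a layer with all signs $-$ acts as the identity. We say that the layer is *kept* or *skipped*.

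Choose $u\in\ker W^{\rm out}$ with no zero entries. We may assume that $u$ has positive entries. Indeed, reflecting a coordinate of every hidden state only changes the corresponding signs, rows of weights and entry of $W^{\rm out}$, and it preserves the law of $W^0,W^1,\dots$.

Choose a basis $\theta_0=u,\theta_1,\dots,\theta_{n-1}$ whose coordinate functionals $r_0,\dots,r_{n-1}$ satisfy $r_1(z)=W^{\rm out}z/\sqrt n$. We call $r_1,\dots,r_{n-2}$ the *registers*, and write $*$ for the scratch index $n-1$. The coordinate $r_0$ is kept large, so that the state remains in a cone

$$\mathcal C_\eta=\{z:\ r_0>0,\ |r_i|\le\eta r_0\text{ for all }i\ge1\}.$$

### B.1 Products of Subsequences

**Lemma 11.** *Let $\mathcal B\ni I$ be open with compact closure in $GL_n(\mathbb R)$, and let $\mathcal K\subset\mathcal B$ be compact. There is a $C$ such that the following holds for small $\epsilon$ and $m=\lceil C\ln(1/\epsilon)\rceil$, with probability at least $1-\epsilon$. For every $T\in\mathcal K$, some subsequence of $G_1,\dots,G_m$ has ordered product within $C\epsilon$ of $T$, and all its partial products are within $C\epsilon$ of $\mathcal B$.*

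*Proof.* Let $\nu$ be Haar measure, normalized so that $\nu(\mathcal B)=1$. Let $\mathcal A_0$ be the $\epsilon$-ball about $I$, and put

$$\mathcal A_\ell=\mathcal A_{\ell-1}\cup(G_\ell\mathcal A_{\ell-1}\cap\mathcal B),\qquad v_\ell=\nu(\mathcal A_\ell).$$

By invariance of $\nu$,

$$v_\ell-v_{\ell-1}=\int_{\mathcal A_{\ell-1}}\mathbb 1\{G_\ell a\in\mathcal B\setminus\mathcal A_{\ell-1}\}\,d\nu(a).$$

Uniformly in $a\in\mathcal B$, the density of $G_\ell a$ with respect to $\nu$ is at least some $c>0$ on $\mathcal B$. Write $v=v_{\ell-1}$. The increment has conditional mean at least $cv(1-v)$, and it is at most $\min(v,1-v)\le2v(1-v)$. With conditional probability at least $c/4$, it is therefore at least $\frac c2v(1-v)$. In that case the odds $v/(1-v)$ grow by a factor of at least $1+c/2$.

The odds never decrease, and $v_0\ge c'\epsilon^{n^2}$. A binomial tail bound gives $1-v_m\le\epsilon^{n^2+1}$ with probability at least $1-\epsilon$. On this event, $\mathcal A_m$ meets the $\epsilon$-ball about every $T\in\mathcal K$.

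Each element of $\mathcal A_m$ is obtained from some $a\in\mathcal A_0$ by a subsequence of left multiplications that stays in $\mathcal B$. Multiplying on the right by $a^{-1}=I+O(\epsilon)$ finishes the proof. ∎

### B.2 Executing Instructions

An *instruction* is one of the following maps, where $1\le i\le n-2$ and $|a_j|\le2$:

$$r_0\leftarrow2r_0,\qquad r_i\leftarrow\sum_{j=1}^{n-2}a_jr_j,\qquad r_i\leftarrow\varphi_-(r_1).$$

In the last two, the old value of $r_i$ is left in the scratch coordinate.

**Lemma 12.** *There are $\eta>0$ and $C$ such that $\mathcal C_\eta$ lies in the open positive orthant and the following holds for small $\epsilon$. With probability at least $1-C\epsilon$, a block of $\lceil C\ln(1/\epsilon)\rceil$ layers can perform every instruction by a choice of signs, with error at most $C\epsilon r_0$ throughout $\mathcal C_\eta$.*

*Proof.* Choose an invertible $G^\circ$ whose first row is $r_1$ and which satisfies $G^\circ u=(0,1,\dots,1)$. This is possible because $r_1(u)=0$. Choose an invertible $G^\bullet$ with

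$$G^\bullet G^\circ u=u,\qquad G^\bullet(\mathbf e_1-G^\circ\theta_*)=\mathbf e_1.$$

This is possible because the two prescribed arguments are linearly independent, as are their images.

**Linear maps.** Consider the compact set consisting of $I$, the doubling of $r_0$, the shears $z\mapsto z+(\sum_ja_jr_j)\theta_*$, the swaps of $r_i$ with $r_*$, and $(G^\bullet G^\circ)^{-1}$. Each of these sends $u$ to $u$ or $2u$. For large $R$, this set therefore has a compact neighbourhood $\mathcal K$ inside

$$\mathcal B=\{g:\ \|g\|,\|g^{-1}\|<R,\ \min_i(gu)_i>1/R\}.$$

Fix $\eta_0$ so small that all matrices sufficiently close to $\mathcal B$ send $\mathcal C_{\eta_0}$ into the open positive orthant. By Lemma 11, keeping and skipping layers applies any matrix of $\mathcal K$ on $\mathcal C_{\eta_0}$, with error $O(\epsilon r_0)$.

**Erasing the scratch coordinate.** Let $T$ be the map that halves $r_*$, and let $\mathcal B_0$ be a small ball about $I$. Suppose the layers kept so far have product $BT^j$ with $B\in\mathcal B_0$. Keep the next layer $G$ if $GBT^{-1}\in\mathcal B_0$, and skip it otherwise. Each layer is kept with conditional probability bounded below, and keeping it increases $j$ by one.

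After $O(\ln(1/\epsilon))$ layers, we have $2^{-j}\le\epsilon$ with probability at least $1-\epsilon$. Applying $B^{-1}\in\mathcal K$ then gives the map $r_*\leftarrow0$, with error $O(\epsilon r_0)$.

**One ReLU.** Use three sub-blocks of $O(\ln(1/\epsilon))$ layers. With probability at least $1-\epsilon$, the middle one contains two consecutive layers $(G,G')$ in a prescribed neighbourhood of $(G^\circ,G^\bullet)$. Use the first sub-block to apply $G^{-1}G^\circ\in\mathcal K$. In the middle one, give these two layers all signs $+$ and skip the others.

Up to an error $O(\epsilon r_0)$, the state after $G$ is $G^\circ z$. Its first entry is $r_1$, and its other entries are positive. The layer $G'$ therefore produces

$$G'G^\circ\big(z+\varphi_-(r_1)b\big),\qquad b=(G'G^\circ)^{-1}(G'-I)\mathbf e_1.$$

At $G'=G^\bullet$ we have $b=\theta_*$. Let $U$ be the matrix near $I$ that fixes $\ker r_*$ pointwise and sends $b$ to $\theta_*$. Use the third sub-block to apply $U(G'G^\circ)^{-1}\in\mathcal K$. When $r_*=0$, the result is $z+\varphi_-(r_1)\theta_*$, with error $O(\epsilon r_0)$.

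**Assembly.** Doubling $r_0$ is one of the linear maps. For the other instructions, erase $r_*$, write the required value into it by a shear or by the ReLU construction, and swap it with $r_i$. This composes boundedly many maps with bounded Lipschitz constants, so the total error is $O(\epsilon r_0)$.

Choose the neighbourhoods above small, and then choose $\eta$ small. The state then lies in $\mathcal C_{\eta_0}$ whenever an application of Lemma 11 begins, throughout the halving steps, and at each skipped layer of the middle sub-block. This justifies all the uses of keeping and skipping. ∎

### B.3 A Short Program for Lipschitz Functions

A *program* is a sequence of instructions. The ReLU of a register, and the maximum or minimum of two registers, take $O(1)$ instructions. Multiplication by a constant of size at most $2^j$ takes $O(j+1)$.

**Lemma 13.** *For every integer $b\ge2$ and every $f\in\mathcal L$, there is a program with $O(k)$ registers and $O(b^{2k-1})$ instructions that, given $X=(x,1)$, puts in $r_1$ a number within $2/b^2$ of $f(x)$. Every consecutive part of the program is $e^{O(b)}$-Lipschitz. The bounds are uniform in $f$.*

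*Proof.* Let $N=b^2$ and $Q(j)=\lfloor Nf(j/N)\rfloor$ for $j\in\{0,\dots,N\}^k$. Values of $Q$ at neighbouring points differ by at most one. The function

$$\chi(t)=\min\big(1,\varphi_+((2k+1)t+1)\big)$$

equals $\mathbb 1\{t\ge0\}$ outside $(-\frac1{2k+1},0)$.

For a shift $p\in\{0,\dots,2k\}$, put $t_i=Nx_i+\frac p{2k+1}$. Call $p$ *good* if no $t_i$ has fractional part in $(1-\frac1{2k+1},1)$. Each coordinate excludes at most one shift, so at least $k+1$ shifts are good. For a good shift, the following steps compute $Q(j)/N$, where $j_i=\lfloor t_i\rfloor$.

1. **Locate the cell.** The sum $j_i'=\sum_{h=1}^b\chi(t_i-hb)$ equals $\lfloor j_i/b\rfloor$. The sum $\rho_i=\sum_{h=1}^b\chi(t_i-bj_i'-h)$ equals $j_i-bj_i'$. Both take $O(b)$ instructions, using a counter that is decremented by a stored constant. Encode $(j_1,\dots,j_{k-1},j_k')$ linearly as an integer $0\le J<M$, where $M=(N+1)^{k-1}(b+1)$.

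2. **Read two tables at $J$.** The first stores $Q(j_1,\dots,j_{k-1},bj_k')/N$. The second stores $a=\sum_{h=1}^b\delta_h4^{-h}$, where the numbers $\delta_h-1\in\{-1,0,1\}$ are the next $b$ increments of $Q$ in the last coordinate. Increments beyond the grid are set to zero. Each table has the form $c+\sum_{h=0}^{M-2}c_h\varphi_+(J-h)$ with bounded coefficients. A loop that decrements $J$ evaluates it in $O(M)$ instructions.

3. **Add the increments.** Repeating $\delta\leftarrow\chi(4a-1)+\chi(4a-2)$ and $a\leftarrow4a-\delta$ extracts the digits, because every remainder lies in $[0,2/3)$. With $\omega_h=\chi(\rho_k-h)$, add $N^{-1}\sum_h(\min(\delta_h,2\omega_h)-\omega_h)$ to the first table value. This takes $O(b)$ instructions.

For each good shift, the result is within $2/N$ of $f(x)$. The same is then true of the median of all $2k+1$ results, which we compute by sorting in place.

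Outside the table loops there are $O(b)$ instructions, each with a bounded Lipschitz constant. Within a table loop, the counter changes only by the constant register, and the running sum changes by a bounded multiple of the counter's positive part. Any part of such a loop is therefore $O(M^2)$-Lipschitz. There are boundedly many table loops, which proves the Lipschitz bound. ∎

### B.4 Entering the Cone

**Lemma 14.** *Suppose $n\ge C_0k$. Give odd layers all signs $-$ and even layers all signs $+$. There is an almost surely finite stopping time $\tau$ such that $z^\tau(x)\in\mathcal C_{\eta/2}$ for all $x$, and some finite program with $O(k)$ registers recovers $X$ from $z^\tau(x)$.*

*Proof.* If $G_{2j-1}-I=2I$ and $G_{2j}-I=Ru\mathbf 1^\top$, these two layers map $z$ to $|z|+R\|z\|_1u$. For large $R$, this sends the unit sphere into the interior of $\mathcal C_{\eta/2}$. The same holds for all pairs in a neighbourhood of this one. Let $\tau$ be the end of the first pair of layers in that neighbourhood.

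Fix $\ell$, and let $\Pi=(r_1,\dots,r_{2k+2})$. On each linear piece, $z^\ell=AW^0X$, where $A$ belongs to a finite family of almost surely invertible matrices independent of $W^0$. Almost surely every $\Pi AW^0$ is injective. In particular, $\Pi z^\ell\neq0$ when $X\neq0$, which gives the first claim by homogeneity.

For linearly independent $X,X'$, the equation $\Pi AW^0X=\Pi A'W^0X'$ imposes $2k+2$ independent linear conditions on $W^0$. Such pairs, modulo a common scaling, form a manifold of dimension $2k+1$. The matrices $W^0$ admitting a solution therefore form a null set. Together with homogeneity, this shows that $X\mapsto\Pi z^\ell$ is almost surely injective on the cone over the cube. This holds for all $\ell$, and hence for $\tau$.

The inverse map is continuous, homogeneous and piecewise linear on a finite union of polyhedral cones. Refine these cones to part of a complete simplicial fan, and extend the inverse by assigning zero to the rays outside the union. Each coordinate of the extension becomes convex after adding a large multiple of $\sum_h|h|$, where $h$ runs over linear forms defining the walls of the fan. It is thus a difference of two maxima of finitely many linear forms. A program evaluates each maximum with a bounded number of extra registers. ∎

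*Proof of Theorem 2.* Condition on the layers up to $\tau$. Given $b$ and $f$, concatenate the programs of Lemmas 14 and 13. Their register values are $e^{O(b)}$, and they never read $r_0$. By first doubling $r_0$ a sufficient $O(b)$ times, we keep the exact computation in $\mathcal C_{\eta/2}$.

The whole program has $O(b^{2k-1})$ instructions. There is a $\Lambda=e^{O(b)}$, independent of $f$, such that every consecutive part is $\Lambda$-Lipschitz and $\Lambda^{-1}\le r_0\le\Lambda$ throughout.

Execute the instructions in consecutive blocks using Lemma 12, with $\epsilon=e^{-C'b}$. The event that all the blocks succeed does not depend on $f$. Its complement has probability $O(b^{2k-1}\epsilon)$, which is summable in $b$. By Borel–Cantelli, almost surely all the blocks succeed for every large $b$.

As long as the actual state is in $\mathcal C_\eta$ with $r_0\le2\Lambda$, telescoping bounds its error by $O(b^{2k-1}\Lambda^2\epsilon)$. For $C'$ large, induction shows that these two conditions persist and that the final output error is at most $b^{-2}$. Skip all the remaining layers. Thus, for all large $b$,

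$$\sup_{f\in\mathcal L}\operatorname{Err}(f)\le3b^{-2}\qquad\text{whenever }d\ge\tau+Cb^{2k}.$$

This gives the upper bound, after enlarging the constant to cover finitely many depths.

For the lower bound, let $N=\lfloor(nd)^{1/k}\rfloor+1$ and divide the cube into $N^k$ equal cells. On each cell, take plus or minus the maximum-norm distance to its boundary. This gives $2^{N^k}>2^{nd}$ members of $\mathcal L$ at pairwise distance at least $1/N$. Two of them have the same best sign pattern, so one has error at least $1/(2N)\ge\frac14(nd)^{-1/k}$. ∎
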